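\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\title{Sequential propensity score matching\\ for efficient estimation of time-varying treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatment is reassigned over time, its effect can be confounded by covariates that respond to earlier treatment. Matching is hard to use in this setting, because the standard sequential procedures match on a vector whose dimension grows with the number of visits. We show that one number per visit suffices: the increment of the cumulative inverse probability weight is the coarsest sequential balancing score. We prove that nested 1:$M$ nearest neighbor matching on this score, with no bias correction, gives a root-$n$ consistent and asymptotically normal estimator of the g-formula, whether the parametric treatment model is known or fitted. Adding one synthetic covariate to that model, with a single coefficient shared by all visits, reduces the asymptotic variance to the nonparametric efficiency bound plus a term of order $1/M$. The bound is attained when $M$ diverges slowly. Finally, the cost of matching does not compound over time. For a bounded outcome with nondegenerate noise, the relative excess variance is at most a constant divided by $M$, and the constant depends on neither the number of visits nor the treatment probabilities.
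\end{abstract}

\section{Introduction}

Many treatments are reconsidered at a sequence of visits, and investigators want to know what would happen if patients were kept on treatment, or off it, throughout. Covariates measured along the way respond to earlier treatment and influence later treatment, so adjusting for baseline characteristics is not enough. The effect is identified by the g-formula of Robins (1986). It is usually estimated by inverse probability weighting, by iterated regression, or by an efficient combination of the two (Robins et al., 1995; Bang and Robins, 2005).

For a single treatment decision, propensity score matching is a popular alternative, and three results support its use. Rosenbaum and Rubin (1983) showed that it suffices to match on one number. Abadie and Imbens (2006, 2016) showed that the 1:$M$ matching estimator is root-$n$ consistent and asymptotically normal. Ulloa-P\'erez, Carone and Luedtke (2024) showed that adding one synthetic covariate to the propensity score model brings its variance within $O(1/M)$ of the nonparametric efficiency bound. They left open whether the bound is attained when $M$ diverges.

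Much less is known for several visits. Lechner (2004, 2009) proposed to match sequentially on the vector of current and past propensity scores, and Achy-Brou et al.\ (2010) used this vector in regression. Its dimension grows with time, and the bias of matching on several continuous variables need not be negligible at the root-$n$ scale (Abadie and Imbens, 2006). Blackwell and Strezhnev (2022) match on covariate histories and remove this bias with outcome regressions. Risk set matching (Li et al., 2001; Lu, 2005) targets a different quantity, the effect of starting treatment now rather than waiting. A recent preprint (arXiv:2612.16068) also studies matching for dynamic regimes. We have not had access to its full text and do not attempt a comparison.

In this work, we establish all three single-decision results for any number of visits. The score to match on is neither the current propensity score nor the cumulative one, but the increment of the cumulative inverse probability weight. The resulting estimator is a difference of two matched-sample means of observed outcomes. It is asymptotically normal for every fixed $M$, including $M=1$. With one augmentation covariate and slowly diverging $M$, its asymptotic variance equals the efficiency bound; for one visit, this answers the question above. We also prove a fact that has no single-visit counterpart. Although each round of matching acts on the random output of earlier rounds, the number of matches needed for a given asymptotic relative efficiency is bounded uniformly in the number of visits. To our knowledge, these results are new.

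The limit theory does not follow by applying single-visit results repeatedly. The weight that a patient receives at one visit depends on earlier matches, which depend on that patient's own history. The martingale representation of Abadie and Imbens (2016) therefore breaks down. We show instead that the graph formed by all rounds of matching has very few short cycles, so that this feedback can be removed, and we then apply Stein's method.

Section~\ref{s:review} gives the setup and reviews the single-visit theory. Section~\ref{s:match} introduces the score and the estimator, and studies them when the treatment probabilities are known. Section~\ref{s:aug} treats fitted and augmented treatment models. Section~\ref{s:ex} works out an example, and Section~\ref{s:disc} discusses limitations. Proofs appear in the Supplementary Material.

\section{Review of the estimation problem and of single-visit matching}\label{s:review}

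\subsection{Statistical setup}

We observe $n$ independent copies of $O:=(L_1,A_1,\ldots,L_T,A_T,Y)\sim P_0$. Here $L_t$ contains the covariates recorded at visit $t$, $A_t\in\{0,1\}$ is the treatment then given, and $Y$ is the outcome. The number of visits $T$ is arbitrary but fixed. Write $H_t:=(L_1,A_1,\ldots,A_{t-1},L_t)$. We assume the logistic model
\[
\pi_t:=P_0(A_t=1\mid H_t)=\expit(\theta_0^\top W_t),
\]
where $W_t\in\mathbb R^p$ is a known function of $H_t$. Visit-specific coefficients are allowed through the choice of $W_t$. No parametric form is assumed for the rest of $P_0$.

For $a\in\{0,1\}$, \emph{arm} $a$ is the regime that gives treatment $a$ at every visit. For this arm, set $R_0:=w_0:=1$ and
\[
g_t:=P_0(A_t=a\mid H_t),\quad w_t:=\frac1{g_1\cdots g_t},\quad R_t:=I(A_1=\cdots=A_t=a),\quad D_t:=R_{t-1}-R_t .
\]
At visit $t$, a patient is \emph{at risk} if $R_{t-1}=1$, a \emph{stayer} if $R_t=1$, and a \emph{leaver} if $D_t=1$. We show the arm as a superscript only when needed, and $\sum_a$ adds the two arm-specific versions of the expression that follows.

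Define $\mu_{T+1}:=Y$ and $\mu_t:=E_0(\mu_{t+1}\mid H_t,A_t=a)$. Under consistency, sequential exchangeability and positivity, the mean outcome under arm $a$ is $\psi^a:=E_0(\mu_1)=E_0(R_Tw_TY)$. Our target is $\psi_0:=\psi^1-\psi^0$. Its efficient influence function (see Bang and Robins, 2005) is
\[
\phi:=\sum_a(2a-1)\Big\{\mu_1-\psi^a+\sum_{t=1}^TR_tw_t(\mu_{t+1}-\mu_t)\Big\}.
\]
The nonparametric efficiency bound is $\sigma^2_{NP}:=E_0(\phi^2)$, which we assume to be positive. For a sequence $f=(f_1,\ldots,f_T)$ in which $f_t$ is a function of $H_t$, we write
\[
\|f\|^2:=\sum_{t=1}^TE_0\{\pi_t(1-\pi_t)f_t^2\}.
\]

\subsection{Large-sample behavior of matching with one visit}

Let $T=1$. The results of Abadie and Imbens (2006, 2016) and Ulloa-P\'erez et al.\ (2024) show that 1:$M$ matching on the true propensity score has asymptotic variance $\sigma^2_{NP}+\|h_0\|^2+\delta_M$, where
\begin{equation}\label{e:one}
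h_0=\sum_a\frac{\mu_1-E_0(Y\mid A_1=a,\pi_1)}{g_1},\qquad
\delta_M=\frac1{2M}\sum_aE_0\Big\{\Big(\frac1{g_1}-g_1\Big)\var_0(Y\mid A_1=a,\pi_1)\Big\}.
\end{equation}
Ulloa-P\'erez et al.\ showed that the term $\|h_0\|^2$ disappears if the score is estimated from a logistic model that includes $h_0$ as a covariate. He and Han (2024) showed that, without augmentation, the term $\delta_M$ disappears when $M$ diverges. The results for estimated scores in these papers concern a rounded maximum likelihood estimator. They are iterated limits, first in the sample size and then in the rounding constant.

\section{Sequential matching on a scalar score}\label{s:match}

\subsection{Identifying the score}

Every patient starts with weight one. At each visit, the leavers hand their current weight to similar stayers. Suppose that we could match exactly, in the whole population, on some function $b_t$ of $H_t$, of any dimension. The weights would then be $\tilde w_0:=1$ and
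\[
\tilde w_t:=\tilde w_{t-1}+\frac{E_0(D_t\tilde w_{t-1}\mid b_t)}{E_0(R_t\mid b_t)}\qquad\text{on }\{R_{t-1}=1\}.
\]
We call $(b_1,\ldots,b_T)$ \emph{sequentially balancing} if no round alters the weighted distribution of the history. That is, $E_0\{R_t\tilde w_tf(H_t)\}=E_0\{R_{t-1}\tilde w_{t-1}f(H_t)\}$ for each $t$ and each bounded $f$. Define
\[
S_t:=w_t-w_{t-1}=\frac{1-g_t}{g_1\cdots g_t}.
\]

\begin{theorem}[The coarsest sequential balancing score]\label{t:bal}
Suppose that each $g_t$ is bounded away from zero. Then $(b_1,\ldots,b_T)$ is sequentially balancing if and only if, for each $t$, $S_t$ is almost surely a function of $b_t$ on $\{R_{t-1}=1\}$. In that case $\tilde w_t=w_t$ on this event, and $E_0(R_T\tilde w_TY)=\psi^a$.
\end{theorem}

The score $S_t$ is the density ratio of the \emph{weighted} leavers to the \emph{unweighted} stayers. This agrees with the interpretation of match counts as density ratio estimators in Lin et al.\ (2023). For $T=1$, $S_1$ is a monotone function of the propensity score, and we recover the characterization of Rosenbaum and Rubin (1983). For $t\ge2$, neither $g_t$ nor $g_1\cdots g_t$ determines $S_t$ in general. The vector $(g_1,\ldots,g_t)$ does, but it is finer than necessary.

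\subsection{Definition of the sequential 1:$M$ matching estimator}

We measure distances on the scale $X_t:=\log S_t$. At the first visit, this amounts to matching on the logit of the propensity score. In each arm, set $\omega_{i0}:=1$ for every patient $i$, and carry out the following round for $t=1,\ldots,T$.
\begin{enumerate}
\item For each leaver $j$, let $J_t(j)$ contain the $M$ stayers $i$ with the smallest values of $|X_{it}-X_{jt}|$. Matching is with replacement, and ties are broken by index. If there are fewer than $M$ stayers, $J_t(j)$ is empty.
\item Update the weights by
\[
\kappa_{it}:=\frac1M\sum_{j=1}^nD_{jt}\,\omega_{j,t-1}\,I\{i\in J_t(j)\},\qquad \omega_{it}:=R_{it}(\omega_{i,t-1}+\kappa_{it}).
\]
\end{enumerate}
The estimator is
\[
\psi_n:=\frac1n\sum_{i=1}^n(\omega^1_{iT}-\omega^0_{iT})Y_i .
\]
Equivalently, working backward from visit $T$, each leaver is given the average of the observed or already imputed outcomes of its matches. When $M=1$, a chain of matches links each patient, in each arm, to one patient who followed that regime throughout.

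In all results, $M$ is either fixed or diverges with $M=n^{o(1)}$, as does $M=\lceil\log n\rceil$.

\subsection{Large-sample behavior when the treatment probabilities are known}

In each arm, define
\[
Z:=R_TY+\sum_{t=1}^TD_t\,\bar\mu_t(X_t),\qquad \bar\mu_t(x):=E_0(Z\mid R_t=1,X_t=x),\qquad e_t:=R_t\{Z-\bar\mu_t(X_t)\}.
\]
This is a backward recursion, since on $\{R_t=1\}$ the variable $Z$ involves only $Y$ and $\bar\mu_{t+1},\ldots,\bar\mu_T$. On $\{R_{t-1}=1\}$, define also the forward recursion
\begin{equation}\label{e:v}
v_t:=\frac1M\left[\frac{S_t^2}2+\frac{E_0\{D_t(w_{t-1}^2+v_1+\cdots+v_{t-1})\mid X_t\}}{E_0(R_t\mid X_t)}\right].
\end{equation}
We will see that, given a stayer's own data, the weight it receives at visit $t$ has limiting mean $S_t$ and variance $v_t$. Finally, let $h_0:=(h_{0,1},\ldots,h_{0,T})$ and $\delta_M$ be given by
\[
h_{0,t}:=\sum_aR_{t-1}w_t\{\mu_t-\bar\mu_t(X_t)\},\qquad \delta_M^a:=\sum_{t=1}^TE_0(v_te_t^2),\qquad \delta_M:=\delta^0_M+\delta^1_M .
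\]
These reduce to \eqref{e:one} when $T=1$. If $M$ diverges, $v_t$ and $\delta_M$ are to be read as zero.

\begin{condition}\label{c:bd}
Boundedness: $|Y|\le B$ for some constant $B$, and each $W_t$ is bounded.
\end{condition}

\begin{condition}\label{c:cont}
A continuous covariate at each visit: $L_t$ has a component $V_t$ that takes values in a bounded interval and has a uniformly bounded conditional density given the rest of $H_t$. Moreover, $W_t=c_tV_t+W_t'$, where $c_t$ and $W_t'$ are bounded functions of the rest of $H_t$ and $|\theta_0^\top c_t|$ is bounded away from zero.
\end{condition}

\begin{condition}\label{c:sm}
Smoothness: let $F_t$ be the distribution function of $X_t$ given $R_{t-1}=1$. There are $\alpha\in(1/2,1]$ and $C<\infty$ such that, for each arm, each visit and each $r\in(0,1)$,
\[
\int_0^{1-r}\big|\bar\mu_t\{F_t^{-1}(u+r)\}-\bar\mu_t\{F_t^{-1}(u)\}\big|\,du\le Cr^\alpha .
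\]
\end{condition}

Condition~\ref{c:bd} implies positivity. Condition~\ref{c:cont} is a visit-wise version of an assumption in Abadie and Imbens (2016). Condition~\ref{c:sm} holds with $\alpha=1$ if each $\bar\mu_t$ is Lipschitz or has bounded variation. Primitive sufficient conditions are given in Section~\ref{s:prim}. We do not require the densities of the scores to be bounded away from zero.

\begin{theorem}[Asymptotic normality of sequential matching]\label{t:clt}
Under Conditions \ref{c:bd}--\ref{c:sm},
\[
n^{1/2}(\psi_n-\psi_0)\rightsquigarrow N\big(0,\ \sigma^2_{NP}+\|h_0\|^2+\delta_M\big).
\]
\end{theorem}

\subsection{Bounding the cost of a fixed number of matches}

Each round adds noise of order $1/M$ to weights that are already noisy. One might therefore expect the relative cost of matching to grow with $T$, perhaps exponentially. It does not.

\begin{theorem}[The cost of matching does not compound]\label{t:hor}
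Suppose that Conditions \ref{c:bd} and \ref{c:cont} hold and that $M$ is fixed. Then:
\begin{enumerate}
\item[(a)] in each arm, $\delta^a_M\le B^2\{E_0(R_Tw_T^2)-1\}/M$;
\item[(b)] if $\var_0(Y\mid H_T,A_T)\ge\underline\sigma^2>0$ almost surely, then
\[
\frac{\sigma^2_{NP}+\delta_M}{\sigma^2_{NP}}\le1+\frac{B^2}{M\underline\sigma^2}\,;
\]
\item[(c)] in each arm, $n^{-1}\sum_i\omega_{iT}^2$ converges in probability to a limit no larger than $(1+1/M)E_0(R_Tw_T^2)$.
\end{enumerate}
\end{theorem}

The bound in (b) involves neither $T$ nor the treatment probabilities. Part (c) says that the limiting effective sample size of the matched cohort is at least $M/(M+1)$ times that of inverse probability weighting. The reason is that a leaver's weight is divided among its matches and never multiplied, so earlier noise is not amplified.

\section{Propensity score augmentation for the sequential matching estimator}\label{s:aug}

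\subsection{Using a fitted treatment model}

Let $q_n=(q_{n,1},\ldots,q_{n,T})$, where $q_{n,t}$ is a nonrandom $\mathbb R^m$-valued function of $H_t$. The case $m=0$ corresponds to no augmentation. Consider the model
\[
P(A_t=1\mid H_t)=\expit(\theta^\top W_t+\gamma^\top q_{n,t}),\qquad t=1,\ldots,T,
\]
with parameter $\vartheta:=(\theta,\gamma)$ and true value $\vartheta_0:=(\theta_0,0)$. Let $\psi_n(\vartheta)$ be the matching estimator computed from the scores that $\vartheta$ implies. Let $P_{n,\vartheta}$ be the law obtained from $P_0$ by substituting these treatment probabilities and keeping all other conditional laws. The value of the target is $\psi_0$ under each such law.

Let $\hat\vartheta_n$ be the maximum likelihood estimator, computed by one logistic regression pooled over patients and visits. Following Abadie and Imbens (2016), we round it componentwise to $\vartheta_{n,k}:=\lfloor kn^{1/2}\hat\vartheta_n\rceil/(kn^{1/2})$. We let $k$ grow with $n$, so that the rounding error is of smaller order than the standard error and no iterated limit is needed.

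\begin{condition}\label{c:aug}
Augmentation: (i) the functions $q_{n,t}$ are uniformly bounded, are Lipschitz in $V_t$ with constant $o(n^{1/2})$, and converge in $L^2(P_0)$ to $q_t$. With $\tilde W_t:=(W_t^\top,q_t^\top)^\top$, the matrix $\mathcal I:=\sum_tE_0\{\pi_t(1-\pi_t)\tilde W_t\tilde W_t^\top\}$ is invertible. (ii) For each $C_0<\infty$ and all large $n$, Condition~\ref{c:sm} holds with common constants for all laws $P_{n,\vartheta}$ with $n^{1/2}|\vartheta-\vartheta_0|\le C_0$.
\end{condition}

\begin{theorem}[Guarantee when the treatment model is fitted]\label{t:est}
Suppose that Conditions \ref{c:bd}--\ref{c:aug} hold, and let $k\to\infty$ with $k=n^{o(1)}$. Then, under $P_0$,
\[
n^{1/2}\{\psi_n(\vartheta_{n,k})-\psi_0\}\rightsquigarrow N(0,\sigma^2_{q,M}),\qquad
\sigma^2_{q,M}:=\sigma^2_{NP}+\delta_M+\min_{\beta\in\mathbb R^{p+m}}\|h_0-\beta^\top\tilde W\|^2 .
\]
\end{theorem}

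\subsection{Attaining the efficiency bound}

Theorem~\ref{t:est} shows that augmentation never increases the asymptotic variance and that the choice $q=h_0$ is optimal. One extra coefficient suffices, however many visits there are. If $h_0$ already lies in the span of the components of $W$, no augmentation is needed. The idea of augmenting the score used for matching is due to Ulloa-P\'erez et al.\ (2024). For weighting estimators, gains from enlarging a correct model go back to Robins et al.\ (1995).

The function $h_0$ can be estimated on an auxiliary sample by fitting the treatment model and running the backward regressions that define $\mu_t$ and $\bar\mu_t$. The same fits give estimates of $\phi$ and $e_t$.

\begin{corollary}[Efficiency and inference with an estimated covariate]\label{cor}
Suppose that Conditions \ref{c:bd}--\ref{c:sm} hold and that $k$ is as in Theorem~\ref{t:est}. Let $q_n$ be constructed from an independent auxiliary sample and almost surely satisfy Condition~\ref{c:aug} with $m=1$ and $q=h_0$.
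\begin{enumerate}
\item[(a)] The limit in Theorem~\ref{t:est} is $N(0,\sigma^2_{NP}+\delta_M)$ if $M$ is fixed, and $N(0,\sigma^2_{NP})$ if $M\to\infty$ with $M=n^{o(1)}$.
\item[(b)] Let $\hat\phi$ and $\hat e_t$ be uniformly bounded functions, constructed from the auxiliary sample, that almost surely converge in $L^2(P_0)$ to $\phi$ and $e_t$. With $\kappa_{it}$ and $S_{it}$ computed at $\vartheta_{n,k}$, the variance in (a) is consistently estimated by
\[
\frac1n\sum_{i=1}^n\Big\{\hat\phi(O_i)^2+\sum_a\sum_{t=1}^T(\kappa_{it}-S_{it})^2\,\hat e_t(O_i)^2\Big\}.
\]
\end{enumerate}
\end{corollary}

No rate of convergence is required of the regressions, so the auxiliary sample may be a vanishing fraction of the data. If $q_n$ converges to the wrong limit, Theorem~\ref{t:est} still gives a centered normal limit.

\subsection{Verifying the smoothness conditions}\label{s:prim}

The functions $\bar\mu_t$ are defined implicitly, so it is useful to have conditions stated directly on the data-generating mechanism.

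\begin{proposition}[Primitive sufficient conditions]\label{p:prim}
Suppose that Conditions \ref{c:bd} and \ref{c:cont} hold. Suppose that each $L_t$ consists of finitely-valued components and of continuous components ranging over a fixed box, and that its conditional density given the past is bounded away from zero. Suppose that, as functions of the continuous components of the history, these densities and $E_0(Y\mid H_T,A_T)$ are Lipschitz, and each $W_t$ has bounded continuous derivatives up to order two. Then Condition~\ref{c:sm} holds. Condition~\ref{c:aug}(ii) also holds for every uniformly bounded, twice continuously differentiable sequence $q_n$ whose first and second derivatives are uniformly $o(n^{1/2})$ and $O(n^{1/2})$, respectively.
\end{proposition}

By mollification, every bounded $q$, and in particular $h_0$, is the limit of such a sequence.

\section{Illustration of the predicted efficiency}\label{s:ex}

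Consider one arm, and let $Y$ have mean zero and variance $\sigma^2$, independently of $(H_T,A_T)$. Then $e_t=R_TY$ and $\delta_M^a=\sigma^2E_0\{R_T(v_1+\cdots+v_T)\}$. Let the confounding be weak, in the sense that every $g_t$ tends uniformly to a constant $g\in(0,1)$. The efficiency bound for $\psi^a$ then tends to $\sigma^2g^{-T}$. By \eqref{e:v}, the limits $y_t$ of $E_0\{R_t(v_1+\cdots+v_t)\}$ satisfy
\[
y_t=\Big(g+\frac{1-g}M\Big)y_{t-1}+\frac{1-g^2}{2Mg^t},\qquad y_0=0 .
\]
The relative excess variance of the optimally augmented estimator therefore tends to
\[
g^Ty_T=\frac{1+g}{2\{M(1+g)-g\}}\left[1-\Big\{g^2+\frac{g(1-g)}M\Big\}^T\right].
\]
Suppose that 90\% of the patients at risk stay at each visit. Whatever the number of visits, the excess is below 95\% with one match, 11.1\% with five matches and 5.3\% with ten. Taking $M=1$, $Y=\pm B$ and $g$ close to one also shows that the constant in Theorem~\ref{t:hor}(a) cannot be reduced.

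\section{Discussion}\label{s:disc}

Our results show that time-varying confounding requires neither multivariate matching nor bias correction. One scalar match per visit gives root-$n$ inference, and one added regression coefficient gives efficiency up to a factor controlled by $M$. Without augmentation, the matched cohort is built without looking at the outcome and can be reused for many outcomes.

There are four main limitations. First, the logistic treatment model must be correct; we do not claim double robustness. Second, Condition~\ref{c:cont} plays a larger role than it does with one visit. It ensures that patients who are close in one round are rarely close in another. Without it, a leaver may carry more weight precisely when nearby stayers are scarce, and our results do not cover that case. Third, we still round the maximum likelihood estimator and estimate $h_0$ on separate data, although neither step has an asymptotic cost. Fourth, the outcome is bounded and limits are taken with $T$ fixed. Theorem~\ref{t:hor} is uniform in $T$ as a statement about limiting variances, but the sample size needed for the normal approximation may grow with $T$. We have not studied finite-sample performance.

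\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Abadie, A. and Imbens, G.~W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Abadie, A. and Imbens, G.~W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84, 781--807.

Achy-Brou, A.~C., Frangakis, C.~E. and Griswold, M. (2010). Estimating treatment effects of longitudinal designs using regression models on propensity scores. \emph{Biometrics} 66, 824--833.

Bang, H. and Robins, J.~M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

Blackwell, M. and Strezhnev, A. (2022). Telescope matching for reducing model dependence in the estimation of the effects of time-varying treatments. \emph{J. R. Stat. Soc. A} 185, 377--399.

Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.

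Grigelionis, B. (1963). On the convergence of sums of random step processes to a Poisson process. \emph{Theory Probab. Appl.} 8, 177--182.

He, Y. and Han, F. (2024). On propensity score matching with a diverging number of matches. \emph{Biometrika} 111. arXiv:2310.14142.

Lechner, M. (2004). Sequential matching estimation of dynamic causal models. IZA Discussion Paper 1042.

Lechner, M. (2009). Sequential causal models for the evaluation of labor market programs. \emph{J. Bus. Econ. Stat.} 27, 71--83.

Li, Y.~P., Propert, K.~J. and Rosenbaum, P.~R. (2001). Balanced risk set matching. \emph{J. Am. Stat. Assoc.} 96, 870--882.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.

Lu, B. (2005). Propensity score matching with time-dependent covariates. \emph{Biometrics} 61, 721--728.

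\emph{Matching-based evaluation for dynamic treatment regimes} (2026). Preprint, arXiv:2612.16068.

Robins, J.~M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7, 1393--1512.

Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. \emph{J. Am. Stat. Assoc.} 90, 106--121.

Rosenbaum, P.~R. and Rubin, D.~B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.

Ulloa-P\'erez, E., Carone, M. and Luedtke, A. (2024). Propensity score augmentation in matching-based estimation of causal effects. arXiv:2409.19230.

\endgroup

\appendix
\section*{\centering Supplementary Material}

\section{Preliminaries}

Direct calculation gives, in each arm,
\begin{equation}\label{e:inc}
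R_tw_t-R_{t-1}w_{t-1}=R_tS_t-D_tw_{t-1}=(2a-1)(A_t-\pi_t)R_{t-1}w_t .
\end{equation}
Hence $R_tw_t$ is a martingale, and
\begin{equation}\label{e:bal}
E_0(D_tw_{t-1}\mid H_t)=S_t\,E_0(R_t\mid H_t).
\end{equation}
Write $s(f):=\sum_t(A_t-\pi_t)f_t$. Reveal the coordinates of $O$ in time order. Then $s(f)$ is a sum of martingale increments at the treatment steps, and $\phi$ is a sum of increments at the other steps. Therefore
\begin{equation}\label{e:orth}
E_0\{s(f)^2\}=\|f\|^2,\qquad E_0\{\phi\,s(f)\}=0 .
\end{equation}

\begin{lemma}\label{l:id}
We have $\sum_a(2a-1)(Z+\sum_tS_te_t)=\psi_0+\phi+s(h_0)$. In particular, $E_0(Z^1-Z^0)=\psi_0$.
\end{lemma}

\begin{proof}
In each arm, put $\Psi(f):=R_Tw_TY-\sum_t(R_tw_t-R_{t-1}w_{t-1})f_t$. Consider each possible leaving time and use $1+S_1+\cdots+S_t=w_t$. This shows that $\Psi(f)=Z+\sum_tS_te_t$ when $f_t=\bar\mu_t(X_t)$. Summation by parts shows that $\Psi(f)=\mu_1+\sum_tR_tw_t(\mu_{t+1}-\mu_t)$ when $f_t=\mu_t$. Subtracting and applying \eqref{e:inc} gives the first claim. The second follows because $E_0(e_t\mid X_t)=0$.
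\end{proof}

\section{Proof of Theorem \ref{t:bal}}

We argue by induction on $t$. Suppose that $\tilde w_{t-1}=w_{t-1}$ on $\{R_{t-1}=1\}$. Balance at visit $t$ is then equivalent to $g_t\tilde w_t=w_{t-1}$ almost surely on this event. This in turn is equivalent to $\tilde w_t=w_t$, and to $\tilde w_t-\tilde w_{t-1}=S_t$. The increment $\tilde w_t-\tilde w_{t-1}$ is a function of $b_t$, which proves necessity. Conversely, if $S_t$ is a function of $b_t$ on this event, then conditioning \eqref{e:bal} on $b_t$ shows that the increment equals $S_t$. \qed

\section{Supporting lemmas}

Throughout this section, the data are drawn from $P_n:=P_{n,\vartheta_n}$, where $\vartheta_n$ is any nonrandom sequence with $n^{1/2}(\vartheta_n-\vartheta_0)$ bounded. For Theorems \ref{t:clt} and \ref{t:hor}, take $P_n=P_0$; Condition~\ref{c:aug} is then not needed. Expectations $E$ and the quantities $X_t,F_t,Z,\bar\mu_t,e_t$ refer to $P_n$, and an added subscript $0$ refers to $P_0$. Note that $dP_n/dP_0=1+O(n^{-1/2})$ uniformly, and that all treatment probabilities are bounded away from zero and one.

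We write $c$ and $C$ for positive constants and $\ell_n$ for sequences of size $n^{o(1)}$. These may change from line to line. An event is \emph{negligible} if its probability decays faster than every power of $n$. The summands considered in this section are bounded by powers of $n$, so negligible events can be ignored in expectations. Let $\mathcal F_{t-1}$ be generated by $(H_{i,t-1},A_{i,t-1})$, $i\le n$, with $\mathcal F_0$ trivial. Let $O_{-i}$ be the data of all patients other than $i$.

\subsection{Continuity in the treatment model}

\begin{lemma}\label{l:cont}
The following hold in each arm.
\begin{enumerate}
\item[(a)] Given $(H_{t-1},A_{t-1})$, the pair $(X_t,A_t)$ has a conditional density $p_n(x,a')$ that is bounded by $C$ and vanishes for $|x|>C$. Moreover, $E_0\sum_{a'}\int|p_n-p_0|\,dx\to0$.
\item[(b)] If $f\in L^1(dx)$, then $f(X_t)-f(X_{0,t})\to0$ in probability.
\item[(c)] $Z\to Z_0$ and $e_t\to e_{0,t}$ in $L^2(P_0)$.
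\end{enumerate}
\end{lemma}

\begin{proof}
We have $X_t=\log w_{t-1}-(2a-1)(\theta_n^\top W_t+\gamma_n^\top q_{n,t})$, and $w_{t-1}$ does not involve $V_t$. Hold the rest of $H_t$ fixed and write $X_t=x_n(V_t)$. The map $x_0$ is affine, with slope bounded away from zero. The difference $x_n-x_0$ tends to zero uniformly and in Lipschitz constant. This gives the bounds in (a).

For integrable $f$, the image of $f(v)\,dv$ under $x_n$ has density $(f/|x_n'|)\circ x_n^{-1}$. This converges in $L^1(dx)$ to its counterpart under $x_0$. The claim is clear for continuous $f$, and it extends to all $f$ because taking images is an $L^1$ contraction. Integrating over the other variables proves the rest of (a). It also shows that, for every bounded $f$,
\begin{equation}\label{e:tv}
E_0\{f(O);X_t\in dx\}\to E_0\{f(O);X_{0,t}\in dx\}\quad\text{in total variation.}
\end{equation}

Part (b) is clear for continuous, compactly supported $f$. It extends to $L^1(dx)$ because both scores have bounded densities.

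For (c), suppose that $R_tZ\to R_tZ_0$, which is trivial for $t=T$. Let $\lambda_n$ be the density of $P_n(R_t=1,X_t\in dx)$. By \eqref{e:tv}, $\lambda_n\to\lambda_0$ and $\bar\mu_t\lambda_n\to\bar\mu_{0,t}\lambda_0$ in $L^1(dx)$. The regressions are bounded by $B$, so $\int|\bar\mu_t-\bar\mu_{0,t}|\lambda_n\,dx\to0$. Positivity and (b) then give $R_{t-1}\{\bar\mu_t(X_t)-\bar\mu_{0,t}(X_{0,t})\}\to0$ in probability. This proves the convergence of $e_t$ and $R_{t-1}Z$, and backward induction finishes the proof.
\end{proof}

\subsection{The matching graph and its short cycles}

Let $r:=M(\log n)^2/n$ and $U_{it}:=F_t(X_{it})$, which is uniformly distributed among patients at risk. By positivity and Chernoff's bound, outside a negligible event, every subinterval of $[0,1]$ of length $r$ contains the values $U_{it}$ of at least $M$ stayers, in each arm and round. Every match then satisfies $|U_{it}-U_{jt}|\le r$. Consider the truncated procedure in which a leaver $j$ may be matched only to stayers $i$ satisfying this inequality. It agrees with the original procedure outside a negligible event. We use it in all arguments involving the following graph.

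Write $i\sim_tj$ if $i\ne j$ and, in some arm, both patients are at risk at visit $t$ and $|U_{it}-U_{jt}|\le2r$. These relations, for $t\le T$, are the edges of a graph. Its maximal degree $\Delta$ is at most $Cnr\le\ell_n$ outside a negligible event. All weights are at most $(1+\Delta)^T$.

Let $\mathcal C_t(i)$ be the set of patients that can be reached from $i$ by at most $t$ edges from rounds $1,\ldots,t$. It contains $i$, it is $\mathcal F_t$-measurable, and $j\in\mathcal C_t(i)$ if and only if $i\in\mathcal C_t(j)$. The value of $\kappa_{it}$ depends only on the leavers within distance $r$ of $i$, on their incoming weights, and on the stayers within distance $2r$ of $i$. Induction on $t$ gives two properties, which remain true if some patients are left out of some rounds.
\begin{enumerate}
\item[(L1)] The weights $\kappa_{it}$ and $\omega_{it}$ are determined by the data of the patients in $\mathcal C_t(i)$.
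\item[(L2)] Leaving a patient $i'$ out of the rounds before $t$ changes $\kappa_{it}$ only if $i\sim_tj$ for some leaver $j\in\mathcal C_{t-1}(i')$. If $i'\ne i$ is left out of round $t$ as well, the only further possibility is $i\sim_ti'$.
\end{enumerate}

Call a sum over patients \emph{local} if its $i$th term is determined by the patients within a fixed graph distance of $i$ and is bounded by $C(1+\Delta)^C$. Resampling one observation changes at most $\ell_n$ terms of such a sum, each by at most $\ell_n$, outside a negligible event. The Efron--Stein inequality therefore gives
\begin{equation}\label{e:es}
\text{the variance of a local sum is at most }n\ell_n .
\end{equation}

\begin{lemma}\label{l:cyc}
Fix $t$. Let $N_1$ count the pairs $(i,j)$ with $i\sim_tj$ that are also joined by a path of at most $2T$ edges from rounds before $t$. Let $N_2$ count the quadruples $(i,i',j,j')$ with $i\ne i'$, $j,j'\notin\{i,i'\}$ and
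\[
i\sim_tj,\qquad j\in\mathcal C_{t-1}(i'),\qquad i'\sim_tj',\qquad j'\in\mathcal C_{t-1}(i).
\]
Then $E(N_1+N_2)\le\ell_n$.
\end{lemma}

\begin{proof}
Put $\Lambda_j:=\sum_aR_{j,t-1}\int_{-C}^CI\{|F_t(x)-U_{jt}|\le2r\}\,dx$. These variables are independent and bounded, and $E\Lambda_j\le Cr$ by Fubini's theorem. Hence the first two moments of $\sum_j\Lambda_j$ are at most $\ell_n$.

By Lemma~\ref{l:cont}(a), the probability that $i\sim_tj$, given $\mathcal F_{t-1}$ and $H_{jt}$, is at most $C\Lambda_j$. For a quadruple as in the statement, the events $i\sim_tj$ and $i'\sim_tj'$ are independent given $\mathcal F_{t-1}$, $H_{jt}$ and $H_{j't}$. Their joint conditional probability is therefore at most $C\Lambda_j\Lambda_{j'}$. All requirements on earlier rounds are $\mathcal F_{t-1}$-measurable. Summing first over $i$ and $i'$, we obtain
\[
EN_1\le CE\Big\{(1+\Delta)^{2T}\sum_j\Lambda_j\Big\}\le\ell_n,\qquad
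EN_2\le CE\Big\{(1+\Delta)^{2T}\Big(\sum_j\Lambda_j\Big)^2\Big\}\le\ell_n .\qedhere
\]
\end{proof}

\subsection{The limiting distribution of the weights}

Fix an arm and let $O\sim P_0$. In this paragraph and the next, all quantities refer to $P_0$. We define variables $\kappa_1^*,\ldots,\kappa_T^*$ that are independent given $O$, and we put $\omega_t^*:=R_t(1+\kappa^*_1+\cdots+\kappa_t^*)$. If $M$ diverges, set $\kappa_t^*:=R_tS_t$. If $M$ is fixed, set $\kappa_t^*:=0$ when $R_t=0$. When $R_t=1$ and $X_t=x$, set
\[
\kappa_t^*:=\frac1M\sum_{l=1}^K\Omega_l,\qquad K\mid\Gamma\sim\text{Poisson}(\rho\,\Gamma/2),\qquad\Gamma\sim\text{Gamma}(2M,1),\qquad \rho:=\frac{E_0(D_t\mid X_t=x)}{E_0(R_t\mid X_t=x)}.
\]
Here the $\Omega_l$ are independent draws, independent of $(K,\Gamma)$, from the law of $\omega_{t-1}^*$ given $D_t=1$ and $X_t=x$.

The count $K$ has mean $M\rho$ and variance $M\rho+M\rho^2/2$. So $\kappa_t^*$ has conditional mean $\rho E\Omega_1$ and conditional variance $\{\rho E\Omega_1^2+(\rho E\Omega_1)^2/2\}/M$. By induction on $t$, using \eqref{e:bal} and \eqref{e:v},
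\begin{equation}\label{e:mom}
E_0(\kappa_t^*\mid O)=R_tS_t,\qquad\var_0(\kappa_t^*\mid O)=R_tv_t .
\end{equation}

\begin{lemma}\label{l:w}
Let $f_n$ be uniformly bounded and converge to $f$ in $L^2(P_0)$. Let $G$ be continuous with polynomial growth. Then $n^{-1}\sum_if_n(O_i)G(\kappa_{i1},\ldots,\kappa_{iT})$ has variance at most $\ell_n/n$, and its mean tends to $E_0\{f(O)G(\kappa_1^*,\ldots,\kappa_T^*)\}$.
\end{lemma}

\begin{proof}
The variance bound follows from \eqref{e:es}. For the mean, we use the untruncated procedure.

\emph{Step 1: moments.} Let $K_i$ be the number of leavers matched to a stayer $i$ in round $t$. They all lie between the $M$th stayer to the left of $i$ and the $M$th to the right. Given the risk set and its scores, patients stay independently, each with probability at least $c$. Thus $K_i$ is stochastically dominated by a sum of $2M$ independent geometric variables, and all moments of $K_i/M$ are bounded. For $b\ge1$, Jensen's inequality and $xy\le x^2+y^2$ give
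\[
\sum_i\kappa_{it}^b\le\frac1M\sum_jD_{jt}\sum_{i\in J_t(j)}\Big(\frac{K_i}M\Big)^{b-1}\omega_{j,t-1}^b\le\sum_i\Big(\frac{K_i}M\Big)^{2b-1}+\sum_j\omega_{j,t-1}^{2b}.
\]
By exchangeability and induction on $t$, all moments of $\kappa_{1t}$ are bounded in $n$. It therefore suffices to treat $f_n=f$ and bounded $G$. We use induction on the number $t$ of arguments on which $G$ depends, the case $t=0$ being trivial.

\emph{Step 2: intensities in round $t$.} Let $p_{n,j}$ be the density in Lemma~\ref{l:cont}(a) for patient $j$. Let $\varphi$ be bounded and continuous, or the identity. Define the $\mathcal F_{t-1}$-measurable functions
\[
\hat\lambda(x):=\frac1n\sum_jR_{j,t-1}\,p_{n,j}(x,a),\qquad
\hat\nu_\varphi(x):=\frac1n\sum_jR_{j,t-1}\,\varphi(\omega_{j,t-1})\,p_{n,j}(x,1-a).
\]
Let $\lambda$ and $\nu_\varphi$ be the densities of $E_0(R_t;X_{0,t}\in dx)$ and $E_0\{D_t\varphi(\omega^*_{t-1});X_{0,t}\in dx\}$. We claim that $\hat\lambda\to\lambda$ and $\hat\nu_\varphi\to\nu_\varphi$ in $L^1(dx)$, in probability.

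By Lemma~\ref{l:cont}(a), Step 1 and the Cauchy--Schwarz inequality, we may replace $p_n$ by $p_0$. The map from the past to $p_0(\cdot,a')$ is bounded and takes values in the separable space $L^1(dx)$. It can therefore be approximated in mean square by maps taking finitely many values. For such maps, the claim follows from the induction hypothesis and the variance bound. The approximation error is again controlled by Step 1.

Averaging over a shrinking window is a contraction on $L^1(dx)$ that converges strongly to the identity. Also, $X_{1t}$ has a bounded density given $\mathcal F_{t-1}$. Together with Lemma~\ref{l:cont}(b), these facts give, for $y<y'$,
\begin{equation}\label{e:int}
\frac nM\int_{X_{1t}+yM/n}^{X_{1t}+y'M/n}\hat\nu_\varphi(z)\,dz=(y'-y)\,\nu_\varphi(x)+o_P(1),\qquad x:=X_{0,t}(O_1).
\end{equation}
The same holds for $\hat\lambda$ and $\lambda$. The contribution of patient 1 to these integrals is $o_P(1)$.

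\emph{Step 3: the conditional law of $\kappa_{1t}$.} Condition on $\mathcal F_{t-1}$ and on $O_1$, with $R_{1t}=1$. Almost surely $\lambda(x)>0$. The rescaled points $n(X_{jt}-X_{1t})/M$, $j\ne1$, together with their treatment labels, are conditionally independent. They carry the fixed marks $\omega_{j,t-1}$, and each falls in a given bounded window with probability $O(M/n)$. Let $y_-<0<y_+$ be the positions of the $M$th stayers to the left and to the right of the origin. A leaver is matched to patient 1 exactly when it lies in $(y_-/2,y_+/2)$.

Suppose that $M$ is fixed. A superposition of independent, uniformly sparse points whose mean measure converges has a Poisson limit (Grigelionis, 1963). We apply this conditionally, along subsequences on which \eqref{e:int} holds almost surely for a countable determining family of windows and functions $\varphi$. The stayers and leavers converge to independent Poisson processes with rates $M\lambda(x)$ and $M\nu_1(x)$, where $\nu_1$ corresponds to $\varphi\equiv1$. The leavers' marks are independent and have the law of $\Omega_1$. In the limit, $M\lambda(x)(y_+-y_-)$ has the Gamma$(2M,1)$ law, and the total mark in $(y_-/2,y_+/2)$ is an almost surely continuous functional of the configuration. Since $\nu_1(x)/\lambda(x)=\rho$, the conditional law of $\kappa_{1t}$ approaches that of $\kappa_t^*$ given $O=O_1$, in probability.

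Suppose instead that $M\to\infty$. After division by $M$, the number of stayers and the total mark of the leavers in a fixed window have conditional variances $O_P(1/M)$, by Step 1. By \eqref{e:int} and \eqref{e:bal}, they converge to the length of the window times $\lambda(x)$ and $e^x\lambda(x)$, respectively. Monotonicity in the window gives $y_\pm=\pm1/\lambda(x)+o_P(1)$, and then $\kappa_{1t}=e^x+o_P(1)$.

In both cases, the limiting conditional law depends on $O_1$ alone, while $\kappa_{11},\ldots,\kappa_{1,t-1}$ are $\mathcal F_{t-1}$-measurable. The induction hypothesis thus gives the result when $G$ is a bounded continuous function of the first $t-1$ arguments times one of the last. Such products determine weak convergence, which completes the induction.
\end{proof}

\subsection{Joint normal approximation}

\begin{lemma}\label{l:clt}
Let $f_n$ be uniformly bounded vector-valued functions with $Ef_n(O)=0$ that converge to $f$ in $L^2(P_0)$. The characteristic function $\chi_n$ of
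\[
\Big(n^{1/2}\{\psi_n(\vartheta_n)-\psi_0\},\ n^{-1/2}\sum_if_n(O_i)\Big)
\]
satisfies $|\chi_n(u)-\exp(-u^\top\Sigma_nu/2)|\le(1+|u|)^3\ell_nn^{1/2-\alpha}$ for all $u$. Here $\Sigma_n\to\Sigma$, the covariance matrix of $(\phi+s(h_0),f)$ under $P_0$ with $\delta_M$ added to its first diagonal entry.
\end{lemma}

\begin{proof}
\emph{Step 1: linearization.} Outside a negligible event, in each arm,
\[
\sum_i(\omega_{it}-\omega_{i,t-1})Z_i=\sum_i\kappa_{it}e_{it}+\frac1M\sum_jD_{jt}\,\omega_{j,t-1}\sum_{i\in J_t(j)}\{\bar\mu_t(X_{it})-\bar\mu_t(X_{jt})\}.
\]
The last term is at most $\ell_n$ times the sum of $|\bar\mu_t(X_{it})-\bar\mu_t(X_{jt})|$ over pairs at risk with $|U_{it}-U_{jt}|\le r$. By Condition~\ref{c:sm} under $P_n$, its expected absolute value is at most $\ell_nn^2r^{1+\alpha}\le\ell_nn^{1-\alpha}$. Summed over $t$, the left side equals $\sum_i\omega_{iT}Y_i-\sum_iZ_i$.

Let $\kappa^\circ_{it}$ be the weight that $i$ receives in round $t$ when $i$ is left out of all earlier rounds. By (L2), $\kappa_{it}^\circ\ne\kappa_{it}$ only if $i$ belongs to a pair counted by $N_1$. Lemma~\ref{l:cyc} thus shows that
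\begin{equation}\label{e:loo}
\text{the expected number of patients with }\kappa^\circ_{it}\ne\kappa_{it}\text{ is at most }\ell_n .
\end{equation}
Define
\[
\xi_i:=\Big(Z_i^1-Z_i^0-\psi_0+\sum_a(2a-1)\sum_t\kappa^\circ_{it}e_{it},\ \ f_n(O_i)\Big).
\]
The vector in the statement differs from $n^{-1/2}\sum_i\xi_i$ by at most $\ell_nn^{1/2-\alpha}$ in $L^1$. On $\{R_{it}=1\}$, $\kappa_{it}^\circ$ depends on $O_i$ only through $X_{it}$, and $E(e_t\mid X_t)=0$. Together with Lemma~\ref{l:id} applied to $P_n$, this gives
\begin{equation}\label{e:cent}
E(\kappa^\circ_{it}e_{it}\mid O_{-i})=0,\qquad E(\xi_i\mid O_{-i})=0 .
\end{equation}

\emph{Step 2: covariance.} Let $\Sigma_n$ be the covariance matrix of $n^{-1/2}\sum_i\xi_i$. We first show that $\sum_{i\ne i'}E(\xi_i\xi_{i'}^\top)=O(\ell_n)$. By \eqref{e:cent}, only the terms $E(\kappa^\circ_{it}e_{it}\kappa^\circ_{i't'}e_{i't'})$ can contribute. By symmetry, we may take $t'\le t$. The two factors may belong to different arms.

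Obtain $\kappa'_{it}$ from $\kappa_{it}^\circ$ by also leaving out $i'$, and $\kappa'_{i't'}$ from $\kappa^\circ_{i't'}$ by also leaving out $i$. If $t'<t$, the additional patient is left out of all rounds. If $t'=t$, that patient is left out only of the rounds before $t$. In either case, on $\{R_{it}=R_{i't'}=1\}$:
\begin{itemize}
\item $\kappa'_{it}$ and $\kappa^\circ_{i't'}$ depend on $O_{i'}$ only through $X_{i't'}$;
\item $\kappa^\circ_{it}$, $\kappa'_{it}$ and $\kappa'_{i't'}$ depend on $O_i$ only through $X_{it}$.
\end{itemize}
For different arms with $t'=t$, this uses two facts: $X_1^0=-X_1^1$, and no patient is at risk in both arms after the first visit. The first property gives $E(\kappa'_{it}e_{it}\kappa^\circ_{i't'}e_{i't'})=0$. The second gives $E\{(\kappa^\circ_{it}-\kappa'_{it})e_{it}\kappa'_{i't'}e_{i't'}\}=0$. Hence
\[
E(\kappa^\circ_{it}e_{it}\kappa^\circ_{i't'}e_{i't'})=E\{(\kappa^\circ_{it}-\kappa'_{it})\,e_{it}\,(\kappa^\circ_{i't'}-\kappa'_{i't'})\,e_{i't'}\}.
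\]
Suppose that the integrand on the right is nonzero. If $t'<t$, then (L1) gives $i'\in\mathcal C_{t-1}(i)$, and (L2) gives $i\sim_tj$ for some $j\in\mathcal C_{t-1}(i')$. So $(i,j)$ is counted by $N_1$, and each such pair arises from at most $(1+\Delta)^T$ patients $i'$. If $t'=t$, then (L2) provides leavers $j$ and $j'$ such that $(i,i',j,j')$ is counted by $N_2$. By Lemma~\ref{l:cyc}, the sum over $i\ne i'$ is $O(\ell_n)$.

Thus $\Sigma_n=E(\xi_1\xi_1^\top)+o(1)$. By \eqref{e:loo} and exchangeability, we may replace $\kappa^\circ_{1t}$ by $\kappa_{1t}$ in this expectation. A patient has nonzero residuals in at most one arm, so Lemmas \ref{l:cont}(c) and \ref{l:w} give its limit. By \eqref{e:mom} and Lemma~\ref{l:id}, the limiting first coordinate has conditional mean $\phi+s(h_0)$ and conditional variance $\sum_a\sum_tv_te_{0,t}^2$ given $O$. This proves that $\Sigma_n\to\Sigma$.

\emph{Step 3: normal approximation.} We use Stein's method, reduced to a variance bound in the manner of Chatterjee (2008). Fix a unit vector, and let $\xi_j$ now denote the projection on it. Put $\Xi:=\sum_j\xi_j$, and let $\Xi^{(j)}$ be the same statistic computed without patient $j$. Put $\Upsilon:=\sum_j\xi_j(\Xi-\Xi^{(j)})$. Since $\Xi^{(j)}$ is a function of $O_{-j}$, \eqref{e:cent} gives $E\Upsilon=E\Xi^2=:n\sigma_n^2$. By (L1), $|\Xi-\Xi^{(j)}|\le C(1+\Delta)^{2T}$ and $\Upsilon$ is a local sum. Hence $\var(\Upsilon)\le n\ell_n$.

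Let $\chi(z):=E\exp(\mathrm iz\Xi/n^{1/2})$. By \eqref{e:cent} and a Taylor expansion,
\begin{align*}
\chi'(z)&=\frac{\mathrm i}{n^{1/2}}\sum_jE\Big[\xi_j\Big\{e^{\mathrm iz\Xi/n^{1/2}}-e^{\mathrm iz\Xi^{(j)}/n^{1/2}}\Big\}\Big]\\
&=-\frac zn\,E\Big(\Upsilon e^{\mathrm iz\Xi/n^{1/2}}\Big)+O(z^2\ell_nn^{-1/2})
=-z\sigma_n^2\chi(z)+O\{(|z|+z^2)\ell_nn^{-1/2}\}.
\end{align*}
Solving this differential equation gives $|\chi(z)-\exp(-\sigma_n^2z^2/2)|\le(z^2+|z|^3)\ell_nn^{-1/2}$, uniformly over unit vectors. Combining this with Step 1 proves the lemma.
\end{proof}

\section{Proofs of Theorems \ref{t:clt} and \ref{t:hor}}

\begin{proof}[Proof of Theorem \ref{t:clt}]
Apply Lemma~\ref{l:clt} with $P_n=P_0$, and use \eqref{e:orth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hor}]
Fix an arm. Put $\bar v_t:=v_1+\cdots+v_t$ and $Q_t:=R_tS_t^2/2+D_tw_{t-1}^2$. By \eqref{e:inc}, $Q_t\le(R_tw_t-R_{t-1}w_{t-1})^2$. The martingale property then gives
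\begin{equation}\label{e:Q}
\sum_tE_0(Q_t)\le E_0(R_Tw_T^2)-1 .
\end{equation}
By \eqref{e:v}, every bounded function $f$ of $X_t$ satisfies $E_0(R_tv_tf)=E_0\{(Q_t+D_t\bar v_{t-1})f\}/M$. Since $M\ge1$, it follows that
\begin{equation}\label{e:key}
E_0\{(R_tv_t-D_t\bar v_{t-1})f\}\le E_0(Q_tf)/M\qquad\text{whenever }f\ge0 .
\end{equation}

(a) Let $\Pi_t:=E_0\{R_t\bar v_t(B^2-Z^2)\}$, so that $\Pi_0=0$ and $\Pi_T\ge0$. We have $R_t\bar v_t-R_{t-1}\bar v_{t-1}=R_tv_t-D_t\bar v_{t-1}$. On $\{D_t=1\}$, $Z=\bar\mu_t(X_t)$. On $\{R_t=1\}$, $Z=\bar\mu_t(X_t)+e_t$, where $e_t$ is centered given $X_t$ and $v_t$ is a function of $X_t$. Therefore
\[
\Pi_t-\Pi_{t-1}+E_0(v_te_t^2)=E_0\big[(R_tv_t-D_t\bar v_{t-1})\{B^2-\bar\mu_t(X_t)^2\}\big]\le\frac{B^2}M\,E_0(Q_t),
\]
by \eqref{e:key}. Sum over $t$ and use \eqref{e:Q}.

(b) The last martingale increment of $\phi$ is $\sum_a(2a-1)R_Tw_T(Y-\mu_T)$. Hence $\sigma^2_{NP}\ge\underline\sigma^2\sum_aE_0(R_Tw_T^2)$, and the claim follows from (a).

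(c) By Lemma~\ref{l:w}, which does not use Condition~\ref{c:sm}, and by \eqref{e:mom}, the limit is $E_0\{R_T(w_T^2+\bar v_T)\}$. Summing \eqref{e:key} over $t$ with $f=1$ gives $E_0(R_T\bar v_T)\le\sum_tE_0(Q_t)/M$. Now apply \eqref{e:Q}.
\end{proof}

\section{Proofs of Theorem \ref{t:est} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{t:est}]
As in Abadie and Imbens (2016), we study each possible value of the rounded estimator under the law for which that value is true. The error rate in Lemma~\ref{l:clt} is what allows $k$ to grow.

Let $d:=p+m$. Fix $C_0<\infty$ and a bounded interval $\mathcal J$. Let $\vartheta_n$ be any sequence of points of the rounding grid such that $\tau_n:=n^{1/2}(\vartheta_n-\vartheta_0)$ satisfies $|\tau_n|\le C_0$. Write $G_n:=n^{1/2}\{\psi_n(\vartheta_n)-\psi_0\}$.

\emph{Step 1: likelihood expansions.} Let $s_n$ and $\mathcal I_n$ be the score and the information of one observation at $\vartheta_n$. Then $s_n\to s(\tilde W)$ in $L^2(P_0)$ and $\mathcal I_n\to\mathcal I$. Put $\zeta_n:=\mathcal I_n^{-1}n^{-1/2}\sum_is_n(O_i)$. By Hoeffding's inequality, outside an event that is negligible under $P_n$, we have $|\zeta_n|\le\log n$, and the average Hessian at $\vartheta_n$ is within $n^{-1/2}\log n$ of $-\mathcal I_n$. The average log-likelihood is concave and has bounded third derivatives. Outside the same event, a Taylor expansion therefore gives
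\begin{align}
n^{1/2}(\hat\vartheta_n-\vartheta_n)&=\zeta_n+O\{n^{-1/2}(\log n)^2\},\label{e:mle}\\
\log\prod_i\frac{dP_0}{dP_n}(O_i)&=-\tau_n^\top\mathcal I_n\zeta_n-\tfrac12\tau_n^\top\mathcal I_n\tau_n+O(n^{-1/2}\log n).\label{e:lr}
\end{align}
The likelihood ratio has second moment at most $(1+C/n)^n$ under $P_n$. Hence every event $\mathcal E$ satisfies
\begin{equation}\label{e:cs}
P_0(\mathcal E)\le CP_n(\mathcal E)^{1/2}.
\end{equation}

\emph{Step 2: one grid point under $P_n$.} Apply Lemma~\ref{l:clt} with $f_n=\mathcal I_n^{-1}s_n$. By \eqref{e:orth}, under $N(0,\Sigma)$ the conditional variance of the first coordinate given the others is $\sigma^2_{q,M}>0$. In particular, $\Sigma$ is nonsingular.

Add independent $N(0,\eta^2)$ noise to each coordinate of $(G_n,\zeta_n)$ and of a $N(0,\Sigma_n)$ vector. By Fourier inversion, the two resulting densities differ by at most $\ell_nn^{1/2-\alpha}\eta^{-d-4}$. The noise exceeds $\eta\log n$ only on a negligible event. Enlarging or shrinking a rectangle by $C\eta\log n$ changes its $N(0,\Sigma_n)$ probability by $O(\eta\log n)$. Take $\eta$ to be a sufficiently small negative power of $n$, and use \eqref{e:mle}. We obtain $\epsilon>0$ such that
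\[
P_n\big\{\big(G_n,\,n^{1/2}(\hat\vartheta_n-\vartheta_n)\big)\in\mathcal R\big\}=N(0,\Sigma_n)(\mathcal R)+O(n^{-\epsilon}),
\]
uniformly over rectangles $\mathcal R$ in a fixed bounded set.

The event $\vartheta_{n,k}=\vartheta_n$ says that $n^{1/2}(\hat\vartheta_n-\vartheta_n)$ lies in the cube of side $1/k$ centered at zero. Let $p_{\mathcal I}$ be the $N(0,\mathcal I^{-1})$ density, and let $\Phi_{\mathcal J}$ be the $N(0,\sigma^2_{q,M})$ probability of $\mathcal J$. Since $k\to\infty$ and $k^dn^{-\epsilon}\to0$,
\[
P_n(G_n\in\mathcal J,\ \vartheta_{n,k}=\vartheta_n)=k^{-d}\{p_{\mathcal I}(0)\,\Phi_{\mathcal J}+o(1)\}.
\]

\emph{Step 3: summation under $P_0$.} On the event in the last display, \eqref{e:mle} gives $\zeta_n=o(1)$. By \eqref{e:lr}, the likelihood ratio is then $\exp(-\tau_n^\top\mathcal I\tau_n/2)+o(1)$. These statements fail only on an event that is negligible under both laws, by \eqref{e:cs}. Thus
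\[
P_0(G_n\in\mathcal J,\ \vartheta_{n,k}=\vartheta_n)=k^{-d}\{p_{\mathcal I}(\tau_n)\,\Phi_{\mathcal J}+o(1)\}.
\]
The sequence $\vartheta_n$ was arbitrary, so the error is uniform over the $O(k^d)$ grid points with $|\tau_n|\le C_0$. The sum over these points is a Riemann sum, and it converges to $\Phi_{\mathcal J}\int_{|\tau|\le C_0}p_{\mathcal I}(\tau)\,d\tau$. Finally, \eqref{e:mle} applied at $\vartheta_0$ shows that $n^{1/2}(\vartheta_{n,k}-\vartheta_0)$ is tight under $P_0$. Letting $C_0\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition on the auxiliary sample. Part (a) is then Theorem~\ref{t:est} with $q=h_0$, and the unconditional statement follows by dominated convergence.

For (b), let $\hat\sigma^2(\vartheta)$ be the variance estimator computed at $\vartheta$, and let $\vartheta_n$ be as in the preceding proof. Expand the squares and apply Lemma~\ref{l:w} and \eqref{e:mom}. Under $P_n$, the mean of $\hat\sigma^2(\vartheta_n)$ tends to $\sigma^2_{NP}+\delta_M$, and its variance is at most $\ell_n/n$. By Chebyshev's inequality and \eqref{e:cs}, any fixed deviation from this limit has $P_0$-probability at most $\ell_nn^{-1/2}$. A union bound over the $O(k^d)=n^{o(1)}$ grid points, together with tightness, proves the claim.
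\end{proof}

\section{Proof of Proposition \ref{p:prim}}

Work under $P_n$ in one arm. All constants below are uniform in $n$. For fixed values of the discrete components, $X_t$ is a function on a box. It has bounded first and second derivatives, and $|\partial X_t/\partial V_t|\ge c$.

We first show by backward induction that $\tilde\mu_t:=E(Z\mid H_t,R_t=1)$ is Lipschitz. For $t=T$ this is assumed. For earlier visits, $\tilde\mu_{t-1}$ is the integral of $g_t\tilde\mu_t+(1-g_t)\bar\mu_t(X_t)$ against the conditional density of $L_t$. The first term gives a Lipschitz function. In the second, change variables from $V_t$ to $x=X_t$. The bounded function $\bar\mu_t(x)$ is then integrated against a kernel that is Lipschitz in the history, over an interval whose endpoints are Lipschitz in the history. The result is again Lipschitz.

Let $\lambda$ be the density of $P_n(R_t=1,X_t\in dx)$. By the same change of variables, $\lambda$ and $\bar\mu_t\lambda$ are mixtures of bounded functions that are Lipschitz on an interval and vanish outside it. Both therefore have total variation at most $C$. For $\eta\in(0,1)$, the function $\bar\mu_t\lambda/\max(\lambda,\eta)$ is bounded by $B$, has total variation at most $C/\eta$, and equals $\bar\mu_t$ where $\lambda\ge\eta$. The integral in Condition~\ref{c:sm} is thus at most
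\[
Cr/\eta+CP_n\{\lambda(X_t)<\eta\mid R_{t-1}=1\}.
\]

Fix the discrete components again, and let $d_t$ be the dimension of the box. Let $F$ be the distribution function of $X_t$ under the uniform law on the box. The coarea formula and the relative isoperimetric inequality for a box give $F'\ge c\min(F,1-F)^{1-1/d_t}$ almost everywhere on the range of $X_t$. Under the uniform law, $F'(X_t)<C\eta$ therefore has probability $O(\eta^{1+1/d_t})$. The covariate densities are bounded above and below, so $\lambda\ge cF'$. Summing over the discrete values shows that the probability in the last display is $O(\eta^{1+1/d_t})$.

The choice $\eta=r^{d_t/(2d_t+1)}$ bounds the integral by $Cr^{(d_t+1)/(2d_t+1)}$. Hence Condition~\ref{c:sm} holds, with common constants, for $\alpha=(d_T+1)/(2d_T+1)>1/2$. \qed

\end{document}
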